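# A Short Proof of Fast Rates for Contextual Linear Optimization under Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual linear optimization (CLO), a decision with an uncertain linear cost is chosen after observing a context. Hu, Kallus, Mao, and Wu (2024) bound the regret of induced empirical risk minimization (IERM) for this problem, allowing partial feedback and a misspecified policy class. Their proof uses Talagrand's concentration inequality, a peeling argument, and a separate analysis of a nonlinear inequality. We give a short proof that needs none of these. Its only tools are Jensen's inequality, Markov's inequality, the weighted AM–GM inequality, and the bound $e^u\le 1+u+u^2$ for $u\le1$. The main step bounds the exponential moment of an empirical supremum by rescaling one observation at a time. The result keeps the original constants, while one hypothesis and one of the four error terms disappear. The same step also yields Bousquet's sharp form of Talagrand's inequality.

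## 1. Introduction

Many operational decisions must be made before their costs are known. A driver, for example, picks a route from the weather and the time of day, and afterwards learns the travel time of that route only. CLO models such problems as linear programs whose cost vector is predicted from a context. IERM fits the predictor by minimizing the estimated cost of the decisions it induces.

The main theorem of Hu et al. (2024, Theorem 1) is a single regret bound for IERM that covers full, semi-bandit, and bandit feedback. It is stated in terms of a critical radius and improves under a margin condition.

Most of the difficulty in that theorem lies in Talagrand's inequality for suprema of empirical processes. Standard devices shorten the surrounding argument but still call on this inequality. Nor do the obvious substitutes suffice. The bounded-differences inequality ignores variances and loses the fast rate, while Markov's inequality applied to the supremum loses the logarithmic dependence on the confidence level.

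This paper proves the theorem from first principles. The contributions are as follows.

- **An Elementary Concentration Argument.** We prove the required exponential moment bound directly (Lemma 3). A second-order expansion handles one observation, and its error is absorbed by multiplying that observation's term by a constant. Jensen's inequality then passes to the whole sample.
- **A Shorter Route to a Stronger Bound.** We control the empirical process at a single radius, distinguish two cases, and finish with AM–GM. This removes the iterated-logarithm hypothesis and the fourth term of the original bound. It also gives the refinement with leading constant one for every margin exponent.

**Paper Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the theorem and gives its whole proof in Sections 4.3 and 4.4. Section 5 concludes. The electronic companion contains side results that the proof does not use.

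## 2. Related Literature

**Fast Rates in Contextual Linear Optimization.** Elmachtoub and Grigas (2022) train cost predictors on decision loss. Hu et al. (2022) adapt the margin condition of Tsybakov (2004) to CLO and obtain fast rates for well-specified classes. Hu et al. (2024) add misspecification and partial feedback. We keep their separation of nuisance error from sampling error, which also appears in Foster and Syrgkanis (2023). Our Lemma 2 is the usual consequence of the margin condition (Hu et al. 2022, Lemma 1), and we reprove it.

**Local Rademacher Complexity.** Rescaling within a star-shaped class is a known alternative to peeling (Bartlett et al. 2005, Bartlett and Mendelson 2006). Symmetrization and the closing use of AM–GM are also standard. The shortest earlier route we know to a bound of this kind combines these devices with Bousquet's inequality; van der Laan (2026) gives a recent account that includes nuisance estimation. Bartlett and Mendelson (2006) observe that Talagrand's inequality can be avoided at the price of polynomial dependence on the inverse failure probability. Kanade et al. (2022) replace it with a bound for offset processes, which they derive from an exponential Efron–Stein inequality. Our proof keeps the exponential tail and imports no concentration theorem.

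**Concentration of Empirical Suprema.** The inequality of Talagrand (1996) was reproved and sharpened by the entropy method (Ledoux 1997, Massart 2000, Bousquet 2002, Klein and Rio 2005). That method tensorizes entropy, derives a differential inequality for the Laplace transform, and integrates it; see Ledoux (2019) for a streamlined treatment. Panchenko (2003) reduces the inequality to concentration on the discrete cube, and Samson (2007) uses infimum convolutions. Other arguments start from the martingale decomposition of the supremum (Marchina 2019; see also Mallik 2026, Lemma E.15).

The statement of our Lemma 3 follows from Bousquet's inequality, so the contribution is its proof. Two ingredients of that proof are borrowed. The second-moment estimate (9) is the one behind the known variance bound for suprema (Bousquet 2002; Boucheron et al. 2013, Theorem 11.10). Treating one coordinate at a time with arbitrary offsets follows the proof of the contraction principle (Ledoux and Talagrand 1991). We have not found the comparison (8), or its use to prove concentration, in earlier work.

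## 3. Induced Empirical Risk Minimization with Partial Feedback

We work in the general framework of Hu et al. (2024). The feasible set $\mathcal Z\subset\mathbb R^d$ is a polytope whose vertex set $\mathcal Z^\angle$ lies in the Euclidean ball of radius $B>0$ about the origin. The context is $X$, the cost vector is $Y$ with $\|Y\|\le1$, and $f^*(x)=\mathbb E[Y\mid X=x]$.

A predictor $f$ induces the policy $\pi_f(x)\in\arg\min_{z\in\mathcal Z^\angle}f(x)^\top z$, with a fixed rule for ties. For a class $\mathcal F$ of predictors, let $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$ and
$$
V(\pi)=\mathbb E[f^*(X)^\top\pi(X)],\qquad \operatorname{Reg}(\pi)=V(\pi)-V(\pi_{f^*}),\qquad \tilde\pi^*\in\arg\min_{\pi\in\Pi_{\mathcal F}}V(\pi).
$$
The class $\Pi_{\mathcal F}$ need not contain $\pi_{f^*}$.

The data $O_1,\dots,O_n$ are independent copies of an observation $O$, which includes $X$ but may omit $Y$. A score $\theta(O;\nu)\in\mathbb R^d$, depending on a nuisance parameter $\nu$, stands in for $Y$.

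**Assumption 1 (Score).** There is a $\nu^*$ such that $\mathbb E[\theta(O;\nu^*)^\top\pi(X)]=V(\pi)$ for every fixed policy $\pi$.

Split the data into $K$ folds $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$ of size $m=n/K$. Let $\hat\nu^{(-k)}$ be an estimate of $\nu^*$ trained without fold $k$. The IERM policy is
$$
\hat\pi\in\arg\min_{\pi\in\Pi_{\mathcal F}}\ \frac1n\sum_{k=1}^K\sum_{i\in\mathcal D^{(k)}}\theta(O_i;\hat\nu^{(-k)})^\top\pi(X_i).\tag{1}
$$
The three feedback models correspond to different choices of $O$ and $\theta$.

## 4. Theoretical Analysis

### 4.1. Preliminaries

We write $Pg=\mathbb E_O[g(O)]$ for the mean over a fresh observation, with the data held fixed, and $\|g\|_2=(Pg^2)^{1/2}$. We set $0^0=1$. Suprema over function classes are taken to reduce to countable subclasses. The original proof relies on the same measurability convention, since its concentration inequality is stated for countable families.

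**Assumption 2 (Nuisance Estimation).** An estimate $\hat\nu$ trained on $N$ observations satisfies $\|\theta(O;\hat\nu)\|\le\Theta$ almost surely. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\mathbb E_O\big[(\theta(O;\nu^*)-\theta(O;\hat\nu))^\top(\pi(X)-\tilde\pi^*(X))\big]\le\operatorname{Rate}^{\mathbf N}(N,\delta)\quad\text{for all }\pi\in\Pi_{\mathcal F}.
$$

Here one event serves all policies. The wording in Hu et al. (2024) places the quantifier over $\pi$ before the probability, but their proof applies the bound to the data-dependent $\hat\pi$, and their verifications for specific scores are uniform in $\pi$. Section EC.2 shows that the theorem would be false if the event could depend on $\pi$.

**Assumption 3 (Margin Condition).** Let $\mathcal Z^*(x)$ be the set of vertices minimizing $f^*(x)^\top z$. Let $\Delta(x)$ be the smallest excess cost of a vertex outside $\mathcal Z^*(x)$, or $0$ if there is none. For some $\alpha,\gamma\ge0$,
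$$
\mathbb P(0<\Delta(X)\le t)\le(\gamma t/B)^\alpha\quad\text{for all }t>0.
$$

Complexity is measured on the classes
$$
\mathcal G^{(-k)}=\left\{o\mapsto\rho\,\frac{\theta(o;\hat\nu^{(-k)})^\top(\pi(x)-\tilde\pi^*(x))}{2B\Theta}:\ \pi\in\Pi_{\mathcal F},\ \rho\in[0,1]\right\},
$$
whose members are almost surely bounded by $1$ in absolute value. With independent uniform signs $\epsilon_i$, define
$$
\mathcal R_m(\mathcal G,r)=\mathbb E\sup_{g\in\mathcal G,\ \|g\|_2\le r}\Big|\frac1m\sum_{i=1}^m\epsilon_ig(O_i)\Big|,
$$
where the class is held fixed. A number $r>0$ is a *critical radius* at sample size $m$ if $\mathcal R_m(\mathcal G,r)\le r^2$. If $r_0$ is a critical radius of $\mathcal G^{(-k)}$, so is every $r\ge r_0$: scaling each function by $r_0/r$ gives $\mathcal R_m(\mathcal G^{(-k)},r)\le(r/r_0)\,r_0^2\le r^2$.

Finally, we abbreviate
$$
\varepsilon_{\mathbf N}=\operatorname{Rate}^{\mathbf N}\Big(\frac{(K-1)n}{K},\frac{\delta}{2K}\Big),\qquad \beta=\frac{\alpha}{2\alpha+2},\qquad p=\frac1{1-\beta}=\frac{2\alpha+2}{\alpha+2}<2 .
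$$
Taking $\pi=\tilde\pi^*$ in Assumption 2 shows that $\varepsilon_{\mathbf N}\ge0$.

### 4.2. Main Theorem

**Theorem 1.** *Let Assumptions 1–3 hold, let $\mathcal Z^*(X)$ be a singleton almost surely, and fix $\delta\in(0,1)$. Suppose that $\tilde r>0$ almost surely bounds from above a critical radius of each $\mathcal G^{(-k)}$ at sample size $m=n/K$, and that $\exp(-m\tilde r^2/9)\le\delta/(2K)$. Put $\tilde C=1+\gamma^\alpha$. Then, with probability at least $1-\delta$,*
$$
\operatorname{Reg}(\hat\pi)\le2\operatorname{Reg}(\tilde\pi^*)+2\varepsilon_{\mathbf N}+B\Big(12\Theta\sqrt{\tilde C}\,\tilde r\Big)^{\frac{2\alpha+2}{\alpha+2}}.\tag{2}
$$

The three terms account for misspecification, nuisance estimation, and sampling error. The statement contains Theorem 1 of Hu et al. (2024), as the following comparison shows.

1. *Hypotheses.* They require $2\exp(-3m\tilde r^2/64)\le\delta/(2K)$, which implies our condition because $3/64<1/9$. They also require $3m\tilde r^2/64\ge\log\log_2(1/\tilde r)$, which we do not use.
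2. *Conclusion.* Their bound is the right side of (2) plus the nonnegative term $24B\Theta\big(\sqrt{\tilde C}\,(\operatorname{Reg}(\tilde\pi^*)/B)^\beta\,\tilde r+\tilde r^2\big)$.
3. *Constant.* Their $\tilde C(\alpha,\gamma)$ is a constant for which the inequality of Lemma 2 below holds. Our proof works unchanged for any such constant.

**Remark 1 (Leading Constant One).** On the same event, for every $\alpha\ge0$,
$$
\operatorname{Reg}(\hat\pi)\le\operatorname{Reg}(\tilde\pi^*)+p\,\varepsilon_{\mathbf N}+B\Big(12\Theta\sqrt{\tilde C}\,\tilde r\Big)^{p}+12pB\Theta\sqrt{\tilde C}\Big(\frac{\operatorname{Reg}(\tilde\pi^*)}{B}\Big)^{\beta}\tilde r.\tag{3}
$$
Hu et al. (2024, Remark 3) obtain this with an additional $\tilde r^2$ term when $2(1+\alpha)/\alpha$ is an integer. We derive (3) in Section EC.1.

#### 4.2.1. Byproduct: Bousquet's Inequality

Changing one coefficient in our concentration argument recovers the following result of Bousquet (2002) with its exact constants. The proof is also in Section EC.1.

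**Proposition 1.** *Let $\mathcal H$ be a nonempty countable class of functions with $Ph=0$, $Ph^2\le\sigma^2$, and $h\le1$. Then $S=\sup_{h\in\mathcal H}\sum_{i=1}^mh(O_i)$ satisfies*
$$
\log\mathbb E e^{\lambda(S-\mathbb ES)}\le(e^\lambda-1-\lambda)(m\sigma^2+2\,\mathbb ES)\quad\text{for all }\lambda>0.
$$

### 4.3. Proof of Main Theorem

We use two lemmas, both proved in Section 4.4.

**Lemma 1 (Deviation at One Radius).** *Let $\mathcal G$ be a class containing $0$, with $|g|\le1$ almost surely for all $g\in\mathcal G$, and suppose $\mathcal R_m(\mathcal G,r)\le r^2$. With probability at least $1-e^{-mr^2/9}$,*
$$
Pg-\frac1m\sum_{i=1}^mg(O_i)\le4r^2\quad\text{for all }g\in\mathcal G\text{ with }\|g\|_2\le r.
$$

**Lemma 2 (Disagreement and Regret).** *If Assumption 3 holds and $\mathcal Z^*(X)$ is almost surely a singleton, then every $\pi\in\Pi_{\mathcal F}$ satisfies $\mathbb P(\pi(X)\ne\pi_{f^*}(X))\le\tilde C\,(\operatorname{Reg}(\pi)/B)^{2\beta}$.*

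*Proof of Theorem 1.* Let $P_k$ denote the average over fold $k$. That fold is independent of $\hat\nu^{(-k)}$, so Lemma 1 applies conditionally to $\mathcal G^{(-k)}$ with $r=\tilde r$. For each $k$, apply this lemma and Assumption 2, each with failure probability at most $\delta/(2K)$. All $2K$ conclusions hold together with probability at least $1-\delta$, and we work on that event.

Define
$$
q=\mathbb P_X\big(\hat\pi(X)\ne\tilde\pi^*(X)\big),\qquad g_k(o)=\frac{\theta(o;\hat\nu^{(-k)})^\top(\hat\pi(x)-\tilde\pi^*(x))}{2B\Theta}.
$$
Since $|g_k|\le\mathbb I\{\hat\pi\ne\tilde\pi^*\}$, we have $Pg_k\le q$ and $\|g_k\|_2\le\sqrt q$. We claim that
$$
\frac1K\sum_{k=1}^KPg_k\le4\tilde r\sqrt q.\tag{4}
$$
If $\sqrt q\le\tilde r$, this follows from $Pg_k\le q\le\tilde r\sqrt q$. Otherwise $(\tilde r/\sqrt q)\,g_k$ belongs to $\mathcal G^{(-k)}$ and has norm at most $\tilde r$, so Lemma 1 gives $(P-P_k)g_k\le4\tilde r\sqrt q$. Averaging over $k$ proves (4), because $\sum_kP_kg_k\le0$ by (1).

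Assumptions 1 and 2 give $\operatorname{Reg}(\hat\pi)-\operatorname{Reg}(\tilde\pi^*)\le\varepsilon_{\mathbf N}+2B\Theta\,Pg_k$ for each $k$. Averaging and using (4),
$$
\operatorname{Reg}(\hat\pi)\le\operatorname{Reg}(\tilde\pi^*)+\varepsilon_{\mathbf N}+8B\Theta\,\tilde r\sqrt q.\tag{5}
$$

Put $R=\operatorname{Reg}(\hat\pi)/B$, $R_0=\operatorname{Reg}(\tilde\pi^*)/B\le R$, and $c=12\Theta\sqrt{\tilde C}\,\tilde r$. Wherever $\hat\pi$ and $\tilde\pi^*$ differ, one of them differs from $\pi_{f^*}$. Lemma 2 therefore gives $q\le2\tilde CR^{2\beta}$. As $8\sqrt2\le12$, inequality (5) yields
$$
R\le R_0+\varepsilon_{\mathbf N}/B+cR^\beta.\tag{6}
$$
By weighted AM–GM,
$$
cR^\beta=R^\beta(c^p)^{1-\beta}\le\beta R+(1-\beta)c^p.\tag{7}
$$
Hence $R\le p\,(R_0+\varepsilon_{\mathbf N}/B)+c^p$. Since $p<2$, this proves (2). ∎

### 4.4. Proofs of the Lemmas

The following supporting lemma takes the place of Talagrand's inequality.

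**Lemma 3 (Exponential Moment of a Supremum).** *Let $0<b\le1$. Let $\mathcal H$ be a nonempty countable class of functions with $Ph=0$, $Ph^2\le v$, and $h\le b$ almost surely. Then $S=\sup_{h\in\mathcal H}\sum_{i=1}^mh(O_i)$ satisfies*
$$
\log\mathbb Ee^S\le(1+2b)\,\mathbb ES+mv.
$$

*Proof of Lemma 3.* By monotone convergence, we may assume that $\mathcal H$ is finite. Put $\kappa=1+2b$.

**Step I: One observation.** We show that, for any real numbers $(a_h)_{h\in\mathcal H}$,
$$
\log\mathbb E\exp\Big(\max_h\{a_h+h(O)\}\Big)\le v+\mathbb E\max_h\{a_h+\kappa h(O)\}.\tag{8}
$$
Adding a constant to every $a_h$ shifts both sides equally, so assume $\max_ha_h=a_{h_0}=0$. Let $U=\max_h\{a_h+h(O)\}$ and $W=h_0(O)$. Then $W\le U\le b$, so $U^2-W^2=(U+W)(U-W)\le2b(U-W)$. Since $\mathbb EW=0$,
$$
\mathbb EU^2\le v+2b\,\mathbb EU.\tag{9}
$$
Using $\log t\le t-1$, and $e^u\le1+u+u^2$ for $u\le1$, we get
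$$
\log\mathbb Ee^U\le\mathbb EU+\mathbb EU^2\le v+\kappa\,\mathbb EU.
$$
Finally, $\kappa U\le\max_h\{a_h+\kappa h(O)\}$, because $a_h\le0$ implies $\kappa a_h\le a_h$. This proves (8).

**Step II: The whole sample.** Let $\mathbb E_j$ integrate out $O_j$ alone, and let $\mathbb E_{>j}$ integrate out $O_{j+1},\dots,O_m$. For $0\le j\le m$, set
$$
T_j=\max_h\Big\{\sum_{i\le j}h(O_i)+\kappa\sum_{i>j}h(O_i)\Big\},\qquad M_j=\mathbb E_{>j}T_j,
$$
so that $M_0=\kappa\,\mathbb ES$ and $M_m=S$. With all observations except $O_j$ fixed, (8) says that $\mathbb E_je^{T_j-\mathbb E_jT_{j-1}}\le e^v$. Moreover, $M_j-M_{j-1}=\mathbb E_{>j}[T_j-\mathbb E_jT_{j-1}]$. By Jensen's inequality,
$$
\mathbb E_je^{M_j-M_{j-1}}\le\mathbb E_{>j}\,\mathbb E_je^{T_j-\mathbb E_jT_{j-1}}\le e^v.
$$
As $M_{j-1}$ does not depend on $O_j$, it follows that $\mathbb Ee^{M_j}\le e^v\,\mathbb Ee^{M_{j-1}}$. Iterating gives $\mathbb Ee^S\le e^{mv+\kappa\mathbb ES}$. ∎

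*Proof of Lemma 1.* All suprema below run over $g\in\mathcal G$ with $\|g\|_2\le r$. Apply Lemma 3 to the functions $h=(Pg-g)/9$, with $b=2/9$ and $v=r^2/81$. Here $9S=\sup_g\sum_i(Pg-g(O_i))$.

Let $(O_i')$ be an independent copy of the sample. Jensen's inequality and the exchangeability of each pair $(O_i,O_i')$ give
$$
9\,\mathbb ES\le\mathbb E\sup_g\sum_i\big(g(O_i')-g(O_i)\big)=\mathbb E\sup_g\sum_i\epsilon_i\big(g(O_i')-g(O_i)\big)\le2m\,\mathcal R_m(\mathcal G,r)\le2mr^2.
$$
Therefore
$$
\log\mathbb Ee^S\le\frac{13}{9}\cdot\frac{2mr^2}{9}+\frac{mr^2}{81}=\frac{mr^2}{3}.
$$
Markov's inequality applied to $e^S$ now gives $\mathbb P(9S>4mr^2)\le e^{-mr^2/9}$. ∎

*Proof of Lemma 2.* The excess cost $L=f^*(X)^\top(\pi(X)-\pi_{f^*}(X))$ is nonnegative and has mean $\operatorname{Reg}(\pi)$. Because the optimal vertex is unique, $\pi(X)\ne\pi_{f^*}(X)$ implies $0<\Delta(X)\le L$ almost surely. This settles the case $\operatorname{Reg}(\pi)=0$. Otherwise, for any $t>0$, Assumption 3 and Markov's inequality give
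$$
\mathbb P\big(\pi(X)\ne\pi_{f^*}(X)\big)\le\mathbb P(0<\Delta(X)\le Bt)+\mathbb P(L>Bt)\le(\gamma t)^\alpha+\frac{\operatorname{Reg}(\pi)}{Bt}.
$$
Take $t=(\operatorname{Reg}(\pi)/B)^{1/(1+\alpha)}$. ∎

**Remark 2 (Comparison with Hu et al. 2024).** Lemma 3 replaces their appeal to Talagrand's inequality. The two cases in (4) replace their union bound over dyadic shells, which is the source of the iterated logarithm. The first case needs no concentration, which is why no $\tilde r^2$ term appears. The single line (7) replaces their two lemmas on nonlinear inequalities, proved there by multinomial expansion and rational approximation.

## 5. Conclusions

The fast-rate regret bound for IERM under partial feedback has a short proof that uses only elementary inequalities and loses nothing in constants or generality. Its probabilistic content is the one-observation comparison (8). Lemmas 1 and 3 do not involve the structure of CLO, so they can also be used in other localized analyses of empirical risk minimization with bounded losses.

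# Electronic Companion

## EC.1. Omitted Proofs

*Proof of (3).* Let $u=R-R_0\ge0$. Since $R^\beta\le u^\beta+R_0^\beta$, inequality (6) gives $u\le\varepsilon_{\mathbf N}/B+cR_0^\beta+cu^\beta$. Applying (7) with $u$ in place of $R$ yields $u\le p\,(\varepsilon_{\mathbf N}/B+cR_0^\beta)+c^p$. Multiplying by $B$ gives (3). ∎

*Proof of Proposition 1.* Let $\phi(u)=e^u-1-u$. The ratio $\phi(u)/u^2=\int_0^1(1-s)e^{su}\,ds$ increases in $u$. For any $b>0$ and $\omega=\phi(b)/b^2$, we therefore have $e^u\le1+u+\omega u^2$ whenever $u\le b$.

Use this bound in Step I of the proof of Lemma 3. Together with (9), it gives $\log\mathbb Ee^U\le\omega v+(1+2b\omega)\,\mathbb EU$. The rest of that proof then applies for every $b>0$, with $\kappa=1+2b\omega$ and with $\omega v$ in place of $v$. For the class $\lambda\mathcal H$, where $b=\lambda$ and $v=\lambda^2\sigma^2$, the conclusion is
$$
\log\mathbb Ee^{\lambda S}\le\big(\lambda+2\phi(\lambda)\big)\,\mathbb ES+m\sigma^2\phi(\lambda),
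$$
which is the claim. ∎

## EC.2. The Quantifier in the Nuisance Assumption

Suppose the event in Assumption 2 were allowed to depend on $\pi$. We show that both (2) and the original four-term bound would fail.

Let $\mathcal Z$ be the convex hull of the standard basis $e_0,\dots,e_8$ of $\mathbb R^9$, so $B=1$. Let $X$ be constant, let $Y=-e_0$, and let $\mathcal F=\{-e_0,\dots,-e_8\}$, which induces the nine constant vertex policies. Then $\tilde\pi^*=e_0$ has regret $0$, and every other policy in the class has regret $1$. Assumption 3 holds with $\alpha=\gamma=1$.

Let each observation carry a label that is uniform on $\{1,\dots,8\}$. Set $\theta(O;\nu)=\nu$ and $\nu^*=-e_0$. Take $\hat\nu=-e_0-3e_J$, where $J$ is the first label in the training sample, so that $\Theta=4$ is valid. For the fixed policy $e_j$, the nuisance error is $3\,\mathbb I\{J=j\}$. The policy-by-policy assumption thus holds with $\operatorname{Rate}^{\mathbf N}(N,\delta)=3\,\mathbb I\{\delta<1/8\}$.

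Choose $K=2$ and $\delta=1/2$, which gives $\varepsilon_{\mathbf N}=0$. Each $\mathcal G^{(-k)}$ consists of constants, so $\mathcal R_m(\mathcal G^{(-k)},r)\le r/\sqrt m$. For large $n$, the radius $\tilde r=n^{-1/4}$ meets the conditions of both theorems, and both bounds tend to $0$.

However, the objective in (1) equals $-1$ at $e_0$ and is at most $-3/2$ at $e_J$, for the label $J$ used by either nuisance estimate. Hence $\operatorname{Reg}(\hat\pi)=1$ with probability one.
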